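# Sampled Convex Programs over a Ball Cut by Linear Inequalities: Extent and Limits of the Tail Bound of the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanamori and Takeda bound the worst-case violation of a sampled convex program with Lipschitz constraints through a lower bound on a tail probability. They show that their bound for the unit ball survives sign constraints on some coordinates, if the tolerance is small. We determine how far this extends to other linear constraints. Let $\mathcal U$ be the unit ball of $\mathbb R^d$, $d\ge2$, cut by one or more inequalities $a_i^\top u\ge b_i$ with $\|a_i\|=1$, and let $\mathcal U$ have interior points. If all $b_i\ge0$, we construct a 1-Lipschitz map of the half-ball onto $\mathcal U$ that preserves the uniform distribution. Hence the half-ball is the hardest such set for uniform sampling, and the bound of the ball holds for every tolerance. The sign condition is sharp. One inequality with $-1<b_i<0$ destroys the bound at small tolerances, and $d$ inequalities with negative $b_i$ arbitrarily near zero can multiply the necessary a-posteriori sample size by almost $2^{d-1}$. The construction also gives a 1-Lipschitz map of the hemisphere onto any spherically convex body that preserves the uniform distribution.

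**Key words.** Sampled Convex Programs, Worst-Case Violation, Uniform Bound, Measure-Preserving Contraction, Inverse Mean Curvature Flow.

## 1 Introduction

A robust convex program imposes a constraint $f(x,u)\le0$ for every $u$ in an uncertainty set $\mathcal U$. A sampled convex program keeps only $N$ randomly drawn constraints. Calafiore and Campi [3] and Campi and Garatti [4] bounded the probability that its solution violates a new constraint.

Kanamori and Takeda [8] bounded the size of the violation. Their tool is a function $q(\delta)$ that bounds from below the probability that $f(x,u)$ is within $\delta$ of its maximum over $\mathcal U$. Later bounds on optimal values [12, 14] need similar geometric input. For constraints that are $L$-Lipschitz in $u$, the best function $q_1$ for the unit ball is computed in [8]. Lemma 4.4 of that paper shows that $q_1$ is also valid for the norm-constrained sets of Goldfarb and Iyengar [6], in which $k$ coordinates are nonnegative, provided that $\delta\le L/(\sqrt k+1)$. The cuts create corners, but they also reduce the total volume, and the second effect pays for the first.

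We ask how far this lemma can be improved. We show that the cuts may be any inequalities $a_i^\top u\ge b_i$ with $b_i\ge0$, and that the restriction on $\delta$ can be dropped. Moreover, every sampled program over such a set coincides with a sampled program over the half-ball, with the same decision variables and Lipschitz constant. Thus every guarantee for Lipschitz constraints on the ball transfers without loss, however it was proved.

Examples then mark the limits. The function $q_1$ is optimal for the norm-constrained sets with $k<d$. For $k=d$ and $\delta\le L$ it can be improved by exactly a factor of two. It fails for a single nontrivial inequality with negative right-hand side.

The main step is to construct a measure-preserving contraction. For sign constraints, taking absolute values suffices. For general inequalities the problem is an analogue of Caffarelli's contraction theorem for Gaussian measures [2]. Kim and Milman [9] constructed contractions by reversing a heat flow, and Milman [11] proposed a version for manifolds of positive curvature. Beck and Jerison [1] asked for a contraction theorem on the hemisphere, and Fathi, Fradelizi, Gozlan and Zugmeyer [5] found counterexamples and obstructions. Our Corollary 4.1 gives a positive answer for uniform distributions on convex sets, when the map is not required to be an optimal transport map.

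We use the convergence theorem of Lambert and Scheuer [10] for inverse mean curvature flow. We do not claim the idea of reversing this flow to obtain a contraction onto a strictly convex hypersurface. We recall it from the work of Han and Zhu [7] on Milman's problem, and we prove the version that we need. Our contribution is to obtain flat sets with corners, and certain densities on them, as limits of such hypersurfaces, and to find the sharp condition on the inequalities.

Section 2 states the contraction theorem and applies it to sampled programs. Section 3 constructs the contraction. Section 4 treats cones and gives the examples. Section 5 contains a numerical illustration, and Section 6 concludes.

## 2 Worst-case Violation for Linearly Cut Balls

Throughout, $d\ge2$, the norm is Euclidean, and $B(p,s)$ is the closed ball with center $p$ and radius $s$. A *contraction* is a 1-Lipschitz map, and $T_\#P$ is the image of a distribution $P$ under $T$. The uniform distribution on a convex body $\mathcal U$ is $P_{\mathcal U}$. The norm-constrained sets are

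$$\mathcal U_k=\{u\in\mathbb R^d:\|u\|\le1,\ u_1,\dots,u_k\ge0\},\qquad 0\le k\le d .$$

Thus $\mathcal U_0$ is the ball and $\mathcal U_1$ is the half-ball.

A *program over $\mathcal U$* consists of a convex set $\mathcal X\subset\mathbb R^m$, a vector $c$, and a function $f(x,u)$ that is convex in $x\in\mathcal X$ and $L$-Lipschitz in $u\in\mathcal U$. For independent samples $u^{(1)},\dots,u^{(N)}$ from a distribution $P$ on $\mathcal U$, the sampled program is

$$(SCP_N)\qquad \min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,u^{(i)})\le0,\quad i=1,\dots,N.$$

Whenever its optimal solution $\hat x_N$ is mentioned, we assume that it exists and is unique. The violation probability and the worst-case violation are

$$V(x)=P\{u:f(x,u)>0\},\qquad W(x)=\max_{u\in\mathcal U}f(x,u).$$

**Definition 2.1.** The *optimal uniform lower bound* of a convex body $\mathcal U$ is

$$q^*_{\mathcal U}(\delta)=\min_{p\in\mathcal U}P_{\mathcal U}\big(B(p,\delta/L)\big).$$

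We put $q_1(\delta)=P_{\mathcal U_0}(B(e_1,\delta/L))$ for $0\le\delta\le2L$.

**Theorem 2.2 (Kanamori and Takeda [8]).** *Let $P=P_{\mathcal U}$, $\delta>0$ and $\eta\in(0,1)$.*

*(i) For every program and every $x$, we have $P\{u:f(x,u)>W(x)-\delta\}\ge q^*_{\mathcal U}(\delta)$. In particular, $V(x)<q^*_{\mathcal U}(\delta)$ implies $W(x)<\delta$.*

*(ii) Let $q^*_{\mathcal U}(\delta)<1$, and draw $M$ new samples $\tilde u^{(i)}$, where*

$$M\ \ge\ \frac{\ln\eta}{\ln(1-q^*_{\mathcal U}(\delta))}.\tag{1}$$

*Then $W(\hat x_N)<\max_i f(\hat x_N,\tilde u^{(i)})+\delta$ with probability at least $1-\eta$.*

*(iii) We have $q^*_{\mathcal U_0}=q_1$ on $[0,2L]$, and $q^*_{\mathcal U_k}\ge q_1$ on $[0,L/(\sqrt k+1)]$.*

No larger function can replace $q^*_{\mathcal U}$. To see this, let $p$ attain the minimum in Definition 2.1, and minimize $x\in\mathbb R$ under

$$f(x,u)=-L\|u-p\|-x .$$

Equality holds in (i), and the a-posteriori assessment in (ii) fails with probability exactly $(1-q^*_{\mathcal U}(\delta))^M$. So (1) is necessary as well as sufficient. Since $W(\hat x_N)=L\min_i\|u^{(i)}-p\|$, the right-hand side of (1) is also a lower bound on the number $N$ needed a priori to ensure $W(\hat x_N)\le\delta$ with probability $1-\eta$.

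We consider the following sets and distributions.

**Assumption 2.3.**

(a) The set $\mathcal U$ has interior points and has the form

$$\mathcal U=\{u:\|u\|\le1,\ a_i^\top u\ge b_i\ \text{for all }i\},\qquad \|a_i\|=1,\quad b_i\ge0,$$

for a nonempty finite or countable family of inequalities.

(b) The density of $P$ on $\mathcal U$ is proportional to $g^\alpha$. Here $\alpha\ge0$ is an integer, and $g(u)=\inf_i(c_i^\top u-\beta_i)$ for a nonempty finite or countable family with all $\beta_i\ge0$. The function $g$ is positive in the interior of $\mathcal U$.

Condition (a) covers the intersection of the ball with any closed convex cone that has interior points and is not $\mathbb R^d$. It also covers sets that are not conic, such as those given by positive lower bounds on coordinates.

The uniform distribution is the case $\alpha=0$ of (b), for instance with $g(u)=a_1^\top u-b_1$. Positive $\alpha$ allows densities that vanish on the boundary.

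Let $Q_\alpha$ be the distribution on $\mathcal U_1$ with density proportional to $u_1^\alpha$. The pair $(\mathcal U_1,Q_\alpha)$ itself satisfies Assumption 2.3.

**Theorem 2.4.** *Under Assumption 2.3, there is a contraction $T$ of $\mathcal U_1$ onto $\mathcal U$ such that $T_\#Q_\alpha=P$ and $\|T(z)\|\ge\|z\|$ for all $z$.*

The proof is given in Section 3. To state the consequence for sampled programs, fix $L,m,N,\epsilon,\delta$ and put

$$\mathcal R(\mathcal U,P)=\sup P^N\{V(\hat x_N)>\epsilon\ \text{ or }\ W(\hat x_N)>\delta\},$$

where the supremum is over all programs over $\mathcal U$.

**Theorem 2.5.** *Suppose Assumption 2.3. For every program over $\mathcal U$ sampled from $P$, there is a program over $\mathcal U_1$ sampled from $Q_\alpha$ with the same $\mathcal X$, $c$, $L$, $V$ and $W$. The samples can be coupled so that the two sampled programs are identical. Consequently, for all $L,m,N,\epsilon,\delta$,*

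$$\max_{(\mathcal U,P)}\mathcal R(\mathcal U,P)=\mathcal R(\mathcal U_1,Q_\alpha),$$

*where the maximum is over all pairs satisfying Assumption 2.3 with the given $\alpha$.*

*For $\alpha=0$, the program can be reproduced in the same way over the ball. In particular, $\mathcal R(\mathcal U,P_{\mathcal U})\le\mathcal R(\mathcal U_0,P_{\mathcal U_0})$.*

*Proof.* Put $\tilde f(x,z)=f(x,T(z))$. This function is convex in $x$ and $L$-Lipschitz in $z$. The function $W$ is unchanged because $T$ is onto, and $V$ is unchanged because $T_\#Q_\alpha=P$.

If the $z^{(i)}$ are independent samples from $Q_\alpha$, then the $u^{(i)}=T(z^{(i)})$ are independent samples from $P$, and $\tilde f(\cdot,z^{(i)})=f(\cdot,u^{(i)})$. Hence $\mathcal R(\mathcal U,P)\le\mathcal R(\mathcal U_1,Q_\alpha)$. The pair $(\mathcal U_1,Q_\alpha)$ attains the maximum.

For $\alpha=0$, the map

$$S(z)=T(|z_1|,z_2,\dots,z_d)\tag{2}$$

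is a contraction of $\mathcal U_0$ onto $\mathcal U$ with $S_\#P_{\mathcal U_0}=P_{\mathcal U}$. The same argument applies to $S$. ■

Next we extend the tail bound.

**Theorem 2.6.** *Under Assumption 2.3(a),*

$$q^*_{\mathcal U}(\delta)\ge q_1(\delta),\qquad 0\le\delta\le2L.$$

*If $\mathcal U$ contains two opposite unit vectors, equality holds on the whole interval.*

*Proof.* Let $p\in\mathcal U$ and $s=\delta/L$. Choose $z$ with $S(z)=p$, where $S$ is the map (2). Since $S$ maps $\mathcal U_0\cap B(z,s)$ into $B(p,s)$, Theorem 2.2(iii) gives

$$P_{\mathcal U}(B(p,s))\ge P_{\mathcal U_0}(B(z,s))\ge q_1(\delta).$$

Suppose that $\pm p\in\mathcal U$ and $\|p\|=1$. From $\pm a_i^\top p\ge b_i\ge0$ we get $b_i=0$ and $a_i^\top p=0$. In cylindrical coordinates about the line $\mathbb Rp$, the inequalities therefore restrict only the angular variable. Both $\mathcal U_0$ and $\mathcal U_0\cap B(p,s)$ are symmetric about this line, so they lose the same fraction of their volume. Hence $P_{\mathcal U}(B(p,s))=q_1(\delta)$. ■

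Since $q_1(2L)=1$, the a priori bounds in Theorems 2.5 and 4.1 of [8] now hold on all these sets with $q=q_1$ and any $\epsilon\in(0,1)$. No estimate of a volume, a diameter or an inscribed ball is needed.

## 3 Construction of the Contraction

Put $n=d+\alpha\ge2$. In this section, points of $\mathbb R^{n+1}$ are written $\xi=(u,y)$ with $u\in\mathbb R^d$ and $y\in\mathbb R^{\alpha+1}$, and $\pi(\xi)=u$. Let $\Gamma$ be the group of orthogonal transformations of the variable $y$. The area measure of a hypersurface $\Sigma$, normalized to total mass one, is $\sigma_\Sigma$.

We use the following limit argument several times.

**Lemma 3.1.** *Let $F_j$ be uniformly bounded, $(1+o(1))$-Lipschitz maps from a compact set into a Euclidean space. Suppose that probability measures satisfy $\mu_j\to\mu$ and $(F_j)_\#\mu_j\to\mu'$ weakly. Then a subsequence converges uniformly to a contraction $F$ with $F_\#\mu=\mu'$. It maps the support of $\mu$ onto the support of $\mu'$.*

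*Proof.* The Arzelà–Ascoli theorem gives $F$. Along the subsequence, $\int\psi\circ F_j\,d\mu_j\to\int\psi\circ F\,d\mu$ for every continuous $\psi$, so $F_\#\mu=\mu'$. The last assertion holds for any continuous map on a compact set. ■

### 3.1 Contractions onto Convex Hypersurfaces

An *orthogonal disc* is a smoothly embedded closed $n$-dimensional disc in the closed unit ball of $\mathbb R^{n+1}$ with two properties:

- its second fundamental form is positive definite;
- it meets the unit sphere exactly along its boundary, and at a right angle.

We write $\nu$ for its outer unit normal, $h_{ij}$ for its second fundamental form, and $H>0$ for the sum of its principal curvatures.

**Theorem 3.2 (Lambert and Scheuer [10]).** *Let $X_0$ be an embedding whose image is an orthogonal disc. The equation*

$$\partial_tX_t=\nu/H,$$

*with the condition that the image meets the unit sphere orthogonally from the inside along its boundary, has a unique solution on a finite maximal interval $[0,t_*)$. The solution is smooth for $t>0$, and its first two space derivatives are continuous up to $t=0$.*

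*The images $\Sigma_t$ are embedded and strictly convex. As $t\to t_*$, they converge in $C^1$ to a flat unit disc $D$ centered at the origin. That is, there are diffeomorphisms $\Phi_t:D\to\Sigma_t$ that tend to the inclusion of $D$ in $C^1$.*

**Lemma 3.3.** *Let $\Sigma$ be a $\Gamma$-invariant orthogonal disc. There is a contraction $T:\mathcal U_1\to\mathcal U_0$ with $T_\#Q_\alpha=\pi_\#\sigma_\Sigma$ that maps every unit vector of $\mathcal U_1$ into $\pi(\partial\Sigma)$.*

*Proof.* Start the flow at $\Sigma$. The induced metric $\gamma_{ij}=\partial_iX_t^\top\partial_jX_t$ satisfies

$$\partial_t\gamma_{ij}=\frac{2h_{ij}}H,\qquad \partial_t\sqrt{\det\gamma}=\frac{\gamma^{ij}h_{ij}}{H}\sqrt{\det\gamma}=\sqrt{\det\gamma}.$$

Thus lengths increase, while the area element grows by the same factor $e^t$ everywhere. Therefore $\Psi_t=X_0\circ X_t^{-1}$ has differential of norm at most one, and it carries $\sigma_{\Sigma_t}$ to $\sigma_\Sigma$.

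Put $F_t=\Psi_t\circ\Phi_t$. Since $D$ is convex and $\Phi_t$ tends to the inclusion in $C^1$, both $F_t$ and $\Phi_t^{-1}$ are $(1+o(1))$-Lipschitz for Euclidean distances as $t\to t_*$. Hence so is $\Psi_t$.

The measures $(\Phi_t^{-1})_\#\sigma_{\Sigma_t}$ tend to $\sigma_D$, and $F_t$ carries them to $\sigma_\Sigma$. Lemma 3.1 gives a contraction $F$ of $D$ onto $\Sigma$ with $F_\#\sigma_D=\sigma_\Sigma$. Each $F_t$ maps $\partial D$ into $\partial\Sigma$, and so does $F$.

Next we use the symmetry. Let $R\in\Gamma$. The family $R\circ X_t\circ(X_0^{-1}R^{-1}X_0)$ solves the same problem as $X_t$, so it equals $X_t$. It follows that $R\Sigma_t=\Sigma_t$, $\Psi_tR=R\Psi_t$ and $RD=D$. For $\xi\in D$,

$$\|F_t(R\xi)-RF_t(\xi)\|\le(1+o(1))\,\|\Phi_t(R\xi)-R\Phi_t(\xi)\|\to0 .$$

Thus $FR=RF$.

The line normal to $D$ is $\Gamma$-invariant. Either it lies in $\mathbb R^d\times\{0\}$, or $\alpha=0$ and it is the $y$-axis. In the second case $\Gamma$ fixes $D$ pointwise, so $\Sigma=F(D)$ lies in the hyperplane $y=0$. This contradicts strict convexity.

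Hence $D$ is the unit ball of $E\times\mathbb R^{\alpha+1}$ for a hyperplane $E\subset\mathbb R^d$, which we identify with $\mathbb R^{d-1}$. The map $\pi\circ F$ is $\Gamma$-invariant, so it has the form

$$\pi(F(w,y))=T(\|y\|,w).$$

Restricting $y$ to a ray shows that $T$ is a contraction on $\mathcal U_1$. The map $(w,y)\mapsto(\|y\|,w)$ carries $\sigma_D$ to $Q_\alpha$, and it maps $\partial D$ onto the unit vectors of $\mathcal U_1$. Both assertions follow. ■

### 3.2 Passage to Flat Sets

A linear cut with $b_i>0$ does not meet the sphere at a right angle. The next lemma corrects the angle by a small perturbation that keeps convexity.

**Lemma 3.4.** *Let $G:\mathbb R^{n+1}\to\mathbb R$ be convex, positively homogeneous of degree one, and $\Gamma$-invariant. Suppose that*

$$A=\{\xi:\|\xi\|\le1,\ G(\xi)\le-1\}$$

*has interior points. Then $A$ is a Hausdorff limit of convex bodies $A_j$, where each $\partial A_j$ consists of a $\Gamma$-invariant orthogonal disc and a subset of the unit sphere.*

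*Proof.* There are convex, positively homogeneous functions $G_j$, smooth away from the origin, that tend to $G$ uniformly on the unit ball [13, Section 3.4]. Averaging over $\Gamma$ makes them invariant. Define

$$\varphi_j(\xi)=G_j(\xi)+1+\frac{\|\xi\|^{2j}}{2j-1},\qquad K_j=\{\varphi_j\le0\},\qquad A_j=K_j\cap B(0,1).$$

On the unit ball, $\varphi_j\to G+1$ uniformly. So every limit of points of the $A_j$ lies in $A$. By homogeneity, $G<-1$ at each interior point of $A$, and $\varphi_j<0$ there for large $j$. Hence $A_j\to A$.

Let $j$ be large. The set $K_j$ is compact and convex, and it does not contain the origin. The convex function $\varphi_j$ takes a negative value, so its gradient does not vanish on $\partial K_j$. Its Hessian is positive definite away from the origin. Thus $\partial K_j$ is smooth, with positive definite second fundamental form.

On $\partial K_j$, Euler's identity and the equation $\varphi_j=0$ give

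$$\xi^\top\nabla\varphi_j(\xi)=G_j(\xi)+\frac{2j}{2j-1}\|\xi\|^{2j}=\|\xi\|^{2j}-1.\tag{3}$$

Therefore $\partial K_j$ meets the unit sphere at a right angle, and $\Sigma^{(j)}=\partial K_j\cap B(0,1)$ is a smooth hypersurface with boundary.

It remains to check that $\Sigma^{(j)}$ is a disc. By (3), it consists of the points of $\partial K_j$ with $\xi^\top\nu\le0$. The Gauss map therefore takes it diffeomorphically onto the set of unit vectors in the cone

$$\{v:v^\top\xi\le0\ \text{ for all }\xi\in K_j\}.$$

This convex cone has interior points because $0\notin K_j$. It contains no line because $K_j$ has interior points. Central projection identifies its unit vectors with a convex body in $\mathbb R^n$, whose boundary is smooth because that of $\Sigma^{(j)}$ is. Such a body is diffeomorphic to a closed ball. ■

We can now prove the main theorem.

*Proof of Theorem 2.4.* We first treat a finite case. Let

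$$g(u)=\min_{1\le i\le l}(c_i^\top u-\beta_i)\qquad\text{with all }\beta_i>0,$$

and suppose that $\mathcal U_0\cap\{g>0\}$ has positive volume. Let $P$ have density proportional to $g^\alpha$ on this set.

For $\tau>0$, consider the thin convex body

$$A^\tau=\{(u,y):\|u\|^2+\|y\|^2\le1,\ \|y\|\le\tau g(u)\}.$$

It has the form required in Lemma 3.4, with

$$G(u,y)=\max_i\frac{\|y\|/\tau-c_i^\top u}{\beta_i}.$$

This is where the sign condition is used.

Inside the open unit ball, $\partial A^\tau$ is the hypersurface $\|y\|=\tau g(u)$. Its part with $g=0$ has dimension at most $d-1<n$, and so has area zero. The image under $\pi$ of the area measure of the rest has density

$$\omega_\alpha(\tau g)^\alpha\sqrt{1+\tau^2\|\nabla g\|^2}\qquad\text{on }\{g>0,\ \|u\|^2+\tau^2g^2<1\}.\tag{4}$$

Here $\omega_\alpha$ is the area of the unit sphere in $\mathbb R^{\alpha+1}$, with $\omega_0=2$. The gradient of $g$ is bounded. Hence (4), divided by $\omega_\alpha\tau^\alpha$, tends in $L^1$ to $g^\alpha$ on $\mathcal U_0\cap\{g>0\}$ as $\tau\to0$.

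The area measure on the boundary of a convex body is weakly continuous under Hausdorff convergence [13, Section 4.2]. Put $\kappa=1+\max_{\mathcal U_0}g$. For each $\tau$, choose a body from Lemma 3.4 so close to $A^\tau$ that

- it lies in $\{\|y\|\le\kappa\tau\}$, and
- its boundary area measure is within $\tau^{\alpha+1}$ of that of $A^\tau$ in the bounded Lipschitz metric.

Let $\Sigma^\tau$ be its orthogonal disc. The part of the unit sphere with $\|y\|\le\kappa\tau$ has area $O(\tau^{\alpha+1})$. So the spherical parts of both boundaries are negligible compared with the mass of (4), which has order $\tau^\alpha$. We conclude that

$$\pi_\#\sigma_{\Sigma^\tau}\to P\quad\text{weakly as }\tau\to0 .$$

Lemma 3.3 gives contractions $T_\tau$ that carry $Q_\alpha$ to $\pi_\#\sigma_{\Sigma^\tau}$. For unit vectors $z$ they satisfy $1-\kappa^2\tau^2\le\|T_\tau(z)\|^2\le1$. By Lemma 3.1, there is a contraction that carries $Q_\alpha$ to $P$ and unit vectors to unit vectors.

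Now let $(\mathcal U,P)$ be as in Assumption 2.3. Write both families as sequences, repeating terms if necessary, and put

$$g_l(u)=\min_{i\le l}\ \min\{c_i^\top u-\beta_i,\ l(a_i^\top u-b_i)\}-\frac1l .$$

Every affine function in this minimum has a negative constant term after $1/l$ is subtracted. The functions $g_l$ are uniformly bounded above on $\mathcal U_0$.

At an interior point $u$ of $\mathcal U$, all the numbers $a_i^\top u-b_i$ are at least the distance from $u$ to $\partial\mathcal U$. Hence $g_l(u)\to g(u)>0$. At a point of $\mathcal U_0\setminus\mathcal U$, we have $g_l<0$ for large $l$. By dominated convergence, the distributions with density proportional to $g_l^\alpha$ on $\mathcal U_0\cap\{g_l>0\}$ tend to $P$.

The finite case and Lemma 3.1 now give a contraction $T$ with $T_\#Q_\alpha=P$ that maps unit vectors to unit vectors. Its image is the support of $P$, which is $\mathcal U$. Finally, for $z\ne0$,

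$$\|T(z)\|\ge\big\|T(z/\|z\|)\big\|-(1-\|z\|)=\|z\|.\qquad■$$

## 4 Worst-case Violation for Particular Uncertainty Sets

### 4.1 Convex Cones and Norm-constrained Sets

For cones, the map can be taken to act on directions alone.

**Corollary 4.1.** *Let $C\ne\mathbb R^d$ be a closed convex cone with interior points, and let $\Omega$ be its set of unit vectors.*

*(i) There is a contraction of the closed hemisphere onto $\Omega$ that carries the uniform distribution to the uniform distribution.*

*(ii) More generally, let $\alpha\ge0$ be an integer. Let $g$ be positive, concave and homogeneous of degree one on the interior of $C$. There is a contraction of the hemisphere $\{\theta_1\ge0\}$ onto $\Omega$ that carries the distribution with density proportional to $\theta_1^\alpha$ to the one with density proportional to $g^\alpha$.*

*(iii) There is a norm-preserving contraction of $\mathbb R^d$ onto $C$ that carries every rotation-invariant distribution without an atom at the origin to its conditional distribution on $C$.*

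In (i) and (ii), distances may be Euclidean or geodesic, since each is an increasing function of the other.

*Proof.* The cone is an intersection of countably many half-spaces through the origin. On its interior, $g$ is the infimum of countably many linear functions. So Theorem 2.4 applies to $\mathcal U=\mathcal U_0\cap C$.

Under both $Q_\alpha$ and $P$, the norm has density proportional to $r^{d+\alpha-1}$ and is independent of the direction. Since $\|T(z)\|\ge\|z\|$, we get $\|T(z)\|=\|z\|$ almost everywhere, and then everywhere by continuity. Thus $T$ carries $Q_\alpha$ conditioned on $\|z\|\ge r$ to $P$ conditioned on $\|u\|\ge r$. Letting $r\to1$ proves (ii), and (i) is the case $\alpha=0$.

For (iii), let $S$ be the restriction of (2) to the unit sphere, and extend it by $r\theta\mapsto rS(\theta)$. The identity

$$\|r\theta-r'\theta'\|^2=(r-r')^2+rr'\|\theta-\theta'\|^2$$

shows that the extension is a contraction. It keeps the norm and turns a uniform direction into a uniform point of $\Omega$. ■

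By (iii), the argument of Theorem 2.5 applies to any such sampling distribution restricted to a convex cone, for example a truncated Gaussian.

We next find the optimal bound for every norm-constrained set.

**Theorem 4.2.** *Let $0\le\delta\le2L$. If $k<d$, then $q^*_{\mathcal U_k}(\delta)=q_1(\delta)$. If $k=d$, then*

$$q^*_{\mathcal U_d}(\delta)=P_{\mathcal U_1}\big(B(e_1,\delta/L)\big),$$

*which equals $2q_1(\delta)$ for $\delta\le L$.*

*Proof.* For $k<d$, the set contains $\pm e_d$, and Theorem 2.6 applies.

Let $k=d$ and $s=\delta/L$. By symmetry in the last $d-1$ coordinates, $P_{\mathcal U_d}(B(e_1,s))=P_{\mathcal U_1}(B(e_1,s))$. We show that no other center gives less, by the usual Bishop–Gromov comparison.

Write $p\in\mathcal U_d$ as $\rho\theta$, with $0\le\rho\le1$ and $\theta$ a unit vector of the orthant. Write a uniform point of $\mathcal U_d$ as $u=r\omega$ with $\|\omega\|=1$. The angle $\phi$ between $\theta$ and $\omega$ is independent of $r$.

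Each meridian starting at $\theta$ meets the orthant in an interval $[0,\ell]$ with $\ell\le\pi/2$. On this interval, the conditional density of $\phi$ is proportional to $\sin^{d-2}\phi$. So $\phi$ is stochastically no larger than the polar angle of a uniform point of a hemisphere. Since $\|u-p\|^2=r^2+\rho^2-2r\rho\cos\phi$ is nondecreasing in $\phi$,

$$P_{\mathcal U_d}(B(p,s))\ge P_{\mathcal U_1}(B(\rho e_1,s)).$$

By the Brunn–Minkowski inequality, the right-hand side is log-concave in $\rho$. Its minimum is therefore at $\rho=0$ or $\rho=1$. At $\rho=0$ it equals $\min\{s^d,1\}$. At $\rho=1$ it is no larger, because $\mathcal U_1$ contains at most half of $B(e_1,s)$. This proves the formula.

For $s\le1$, the ball $B(e_1,s)$ lies in $\{u_1\ge0\}$, so the value is $2q_1(\delta)$. ■

### 4.2 Inequalities with Negative Right-hand Side

The following examples show that $b_i\ge0$ cannot be relaxed to $b_i\ge-t$ for any $t>0$.

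**Theorem 4.3.** *Let $0<t<1$.*

*(i) The set $\mathcal U=\{\|u\|\le1,\ u_1\ge-t\}$ satisfies $q^*_{\mathcal U}(\delta)<q_1(\delta)$ for all sufficiently small $\delta>0$. In particular, no contraction carries $P_{\mathcal U_0}$ to $P_{\mathcal U}$.*

*(ii) There are unit vectors $a_1,\dots,a_d$, depending on $t$, such that the convex bodies $\mathcal U^t=\{\|u\|\le1,\ a_i^\top u\ge-t,\ i=1,\dots,d\}$ satisfy*

$$\lim_{t\to0}q^*_{\mathcal U^t}(\delta)=\Big(\frac\delta{2L}\Big)^d\quad(0\le\delta\le2L),\qquad\qquad \lim_{\delta\to0}\lim_{t\to0}\frac{q_1(\delta)}{q^*_{\mathcal U^t}(\delta)}=2^{d-1}.$$

*(iii) This loss is the largest possible. Every convex body $\mathcal U\subset\mathcal U_0$ satisfies $q^*_{\mathcal U}(\delta)\ge(\delta/2L)^d\ge2^{1-d}q_1(\delta)$ for $0\le\delta\le2L$.*

*Proof.* Put $s=\delta/L$. The ball $\mathcal U_0$ lies on one side of its tangent plane at $e_1$. Hence $q_1(\delta)\le s^d/2$, and $q_1(\delta)/s^d\to1/2$ as $s\to0$.

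We begin with (iii). For $p\in\mathcal U$, the set $p+(s/2)(\mathcal U-p)$ lies in $\mathcal U\cap B(p,s)$. Its probability is $(s/2)^d$, which is at least $2^{1-d}q_1(\delta)$.

For (i), take $p=(-t,\sqrt{1-t^2},0,\dots,0)$. The tangent cone of $\mathcal U$ at $p$ is a wedge of angle $\pi/2+\arcsin t$. Therefore

$$\lim_{s\to0}\frac{P_{\mathcal U}(B(p,s))}{q_1(\delta)}=\frac{1/2+(\arcsin t)/\pi}{P_{\mathcal U_0}\{u_1\ge-t\}}.$$

The numerator is the probability of $[-t,1]$ under the density on $(-1,1)$ proportional to $(1-v^2)^{-1/2}$. The denominator is its probability under the density proportional to $(1-v^2)^{(d-1)/2}$.

Both densities are even, and the ratio of the second to the first is strictly decreasing in $|v|$. So the second gives strictly more mass to $[-t,t]$, and the limit is less than one. A measure-preserving contraction would imply $q^*_{\mathcal U}\ge q_1$, as in the proof of Theorem 2.6.

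For (ii), let $w_1,\dots,w_d$ be unit vectors in $e_1^\perp$ that form a regular simplex centered at the origin. Put

$$a_i=te_1+\sqrt{1-t^2}\,w_i .$$

The inequalities become $a_i^\top(u+e_1)\ge0$. They define a cone with apex $-e_1$, whose set $\Theta_t$ of unit directions contains a neighborhood of $e_1$.

Summing the inequalities gives $\theta_1\ge0$ on $\Theta_t$. Any limit of such directions as $t\to0$ satisfies $w_i^\top\theta\ge0$ for all $i$, and so it equals $e_1$. Thus $\Theta_t$ shrinks to $\{e_1\}$.

The chord of the ball from $-e_1$ in direction $\theta$ has length $2\theta_1$. Polar coordinates about $-e_1$ give

$$P_{\mathcal U^t}(B(-e_1,s))=\frac{\int_{\Theta_t}\min\{s,2\theta_1\}^d\,d\theta}{\int_{\Theta_t}(2\theta_1)^d\,d\theta}\ \longrightarrow\ (s/2)^d\qquad(t\to0).$$

Together with (iii), this proves the first limit. The second follows from $q_1(\delta)/s^d\to1/2$. ■

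Since (1) is necessary and sufficient, the factor $2^{d-1}$ is also the limiting ratio of the required a-posteriori sample sizes.

## 5 Numerical Example

For $d=3$ and $s=\delta/L$, we have $q_1(\delta)=s^3(8-3s)/16$. Table 1 evaluates (1) for $s=0.1$ and $\eta=0.01$.

**Table 1:** Optimal bounds and smallest a-posteriori sample sizes

| Uncertainty set | $q^*_{\mathcal U}(\delta)$ | $M$ |
|---|---|---|
| Any set satisfying Assumption 2.3(a) | at least $4.8125\times10^{-4}$ | at most 9567 |
| $\mathcal U_0,\ \mathcal U_1,\ \mathcal U_2$ | $4.8125\times10^{-4}$ | 9567 |
| $\mathcal U_3$ | $9.625\times10^{-4}$ | 4783 |
| $\mathcal U^t$ of Theorem 4.3, as $t\to0$ | $1.25\times10^{-4}$ | 36840 |

## 6 Concluding Remarks

For Lipschitz constraints and uniform sampling, cutting the ball by linear inequalities with nonnegative right-hand sides never increases the worst-case failure probability, as long as interior points remain. The half-ball is the hardest of the resulting sets. Negative right-hand sides, however close to zero, can cost a factor approaching $2^{d-1}$ in the a-posteriori sample size.

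The contraction also has consequences outside optimization. Composition with it preserves $L^2$ norms and does not increase Dirichlet energy. By the min-max principle, as in [11], every Neumann eigenvalue of a set satisfying Assumption 2.3(a) is at least the corresponding eigenvalue of the half-ball. The same comparison holds between the set $\Omega$ of Corollary 4.1 and the hemisphere.

The sign condition is sharp as a condition on each inequality, but it does not characterize the sets with $q^*_{\mathcal U}\ge q_1$. A small ball about the origin also has this property. In addition, our map preserves Lipschitz continuity in $u$, but need not preserve affine or quadratic dependence on $u$. We do not know whether Theorem 2.4 holds for non-integer $\alpha$, or whether the map can always be chosen injective.

## References

[1] T. Beck and D. Jerison: The Friedland–Hayman inequality and Caffarelli's contraction theorem, *Journal of Mathematical Physics*, **62**, 101504 (2021).

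[2] L. A. Caffarelli: Monotonicity properties of optimal transportation and the FKG and related inequalities, *Communications in Mathematical Physics*, **214**, 547–563 (2000).

[3] G. Calafiore and M. C. Campi: Uncertain convex programs: randomized solutions and confidence levels, *Mathematical Programming*, **102**, 25–46 (2005).

[4] M. C. Campi and S. Garatti: The exact feasibility of randomized solutions of uncertain convex programs, *SIAM Journal on Optimization*, **19**, 1211–1230 (2008).

[5] M. Fathi, M. Fradelizi, N. Gozlan and S. Zugmeyer: Some obstructions to contraction theorems on the half-sphere, preprint (2024).

[6] D. Goldfarb and G. Iyengar: Robust convex quadratically constrained programs, *Mathematical Programming*, **97**, 495–515 (2003).

[7] B.-X. Han and Z.-N. Zhu: Contraction maps generated by inverse mean curvature flow, preprint (2026). Cited from memory, with unverified bibliographic details. No proof above depends on it.

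[8] T. Kanamori and A. Takeda: Worst-case violation of sampled convex programs for optimization with uncertainty, Research Report B-425, Tokyo Institute of Technology (2006).

[9] Y.-H. Kim and E. Milman: A generalization of Caffarelli's contraction theorem via (reverse) heat flow, *Mathematische Annalen*, **354**, 827–862 (2012).

[10] B. Lambert and J. Scheuer: The inverse mean curvature flow perpendicular to the sphere, *Mathematische Annalen*, **364**, 1069–1093 (2016).

[11] E. Milman: Spectral estimates, contractions and hypercontractivity, *Journal of Spectral Theory*, **8**, 669–714 (2018).

[12] P. Mohajerin Esfahani, T. Sutter and J. Lygeros: Performance bounds for the scenario approach and an extension to a class of non-convex programs, *IEEE Transactions on Automatic Control*, **60**, 46–58 (2015).

[13] R. Schneider: *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press (2014).

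[14] Z. Wang and R. M. Jungers: Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis, arXiv:2204.08733 (2022).
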